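# Asymptotic normality of probit-transformation copula density estimators near the boundary and for general bandwidth matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geenens, Charpentier and Paindaveine proved that their probit-transformation estimators of a bivariate copula density are asymptotically normal at a fixed interior point, for a restricted range of scalar bandwidths. Here the point may approach a face or a corner of the unit cube, the dimension is arbitrary, and the bandwidth matrix may have any orientation and eccentricity. For a shrinking window, and under a local Lipschitz condition that the usual copula families satisfy everywhere, the normal limit holds if and only if the expected number of observations in the window diverges. Data-driven and nearest-neighbour bandwidths are covered. At the cost of logarithmic factors the approximation holds simultaneously in the point, which gives confidence bands whose critical value does not involve the copula. At a fixed point, the estimator is equivalent to its known-margins version exactly when the smallest eigenvalue of the bandwidth matrix is of larger order than $1/n$. When it is of smaller order, the two have the same limit law but are asymptotically independent.

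**Keywords:** copula density; probit transformation; local likelihood; ranks; Stein's method; confidence bands.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions. Applying each of these functions to its own coordinate gives a vector with uniform margins, whose law $C$ is the copula of $X$ (Sklar, 1959). The density $c$ of $C$ shows where the dependence is located. It is often unbounded in the corners of the cube, which describe joint extremes. As the margins are unknown, $c$ has to be estimated from the ranks of the observations.

Kernel estimation of $c$ goes back to Behnen et al. (1985) and Gijbels and Mielniczuk (1990). Charpentier et al. (2007) proposed to smooth on the probit scale. Geenens, Charpentier and Paindaveine (2017), hereafter GCP, combined that transformation with the local likelihood method of Loader (1996) and Hjort and Jones (1996). For $d=2$, a Gaussian kernel and a bandwidth $h\sim n^{-a}$, GCP obtain asymptotic normality at a fixed point. They require $a<1/4$ for the naive and log-linear estimators and $a<1/6$ for the log-quadratic one (Theorems 3.1–3.3 of the arXiv version, whose numbering is used here). They also discuss nearest-neighbour bandwidths at a fixed point.

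Nagler and Czado (2016) bounded the effect of estimated margins on the naive estimator when $nh^4/\log n\to\infty$, and Wen and Wu (2020) studied a modified transformation estimator. Related results are in Janssen et al. (2014) for the Bernstein estimator, and in Muia et al. (2025) for the reflection estimator of a smooth bounded density, under $nh^2\to\infty$.

The pointwise limit laws in this literature concern a fixed point and a window of fixed shape. This leaves three questions open. The first is how close to a corner the normal approximation remains valid. The second is what happens for windows strongly stretched along the direction of dependence. The third is whether the approximation holds simultaneously over a region that extends into the corners.

This paper answers the three questions. The governing quantity is the effective sample size $N$ defined in (3.1). The central limit theorem holds exactly when $N\to\infty$, and its simultaneous version holds where $N$ exceeds a power of $\log n$. The usual argument, which shows that the estimator is close to the ideal one based on known margins, cannot give these results. Theorem 3.2 shows that this closeness fails in part of the range.

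The proof instead applies the method of Stein (1972) to the rank statistic itself, in the generator form of Barbour (1990) and Götze (1991). Removing one observation is a standard coupling in that method (Chen and Röllin, 2010), and Bolthausen (1984) used Stein's method for rank statistics under independence. The passage to maxima follows Chernozhukov et al. (2013, 2017). The new estimates are Lemmas A.2–A.4, which control the effect of inserting one observation among dependent ranks.

Section 2 defines the estimators. Section 3 gives their pointwise theory, Section 4 the confidence bands, and Section 5 some final remarks. All proofs are in the Appendix.

## 2 Probit transformation kernel copula density estimation

### 2.1 Probit transformation

Let $X_1,\dots,X_n$ be the observations, and $U_1,\dots,U_n$ their unobserved versions with uniform margins. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, with $\Phi$ and $\Phi^{-1}$ acting coordinatewise. Put
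$$\hat U_i=\frac{R_i}{n+1},\qquad S_i=\Phi^{-1}(U_i),\qquad \hat S_i=\Phi^{-1}(\hat U_i).$$
Throughout, $u\in(0,1)^d$ and $s=\Phi^{-1}(u)$. The density of $S_1$ is
$$f(s)=c(u)\prod_{j=1}^d\phi(s_j).\tag{2.1}$$
An estimate of $f$ therefore yields an estimate of $c$.

### 2.2 The local likelihood estimators

Let $H$ be a positive definite bandwidth matrix and $A=H^{1/2}$. Denote by $h$ and $\underline h$ the largest and smallest eigenvalues of $A$. Let $K$ be a kernel, and let $P(z)$ be the vector of monomials of degree at most $p$, with first entry $1$. For a vector $x$, define $\Psi(x)=e^{\theta_1}$, where $\theta$ maximises
$$\theta^\top x-\int K(z)e^{\theta^\top P(z)}dz .\tag{2.2}$$
Set $\Psi(x)=0$ if there is no maximiser. The estimator of degree $p$ is
$$\tilde c_H(u)=\frac1{\prod_j\phi(s_j)}\,\Psi\Big(\frac1{n\det A}\sum_{i=1}^n(KP)\big(A^{-1}(\hat S_i-s)\big)\Big).\tag{2.3}$$
For $p=0,1,2$ these are the naive, log-linear and log-quadratic estimators of GCP.

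Replacing $\hat S_i$ by $S_i$ in (2.3) gives the ideal estimator $\tilde c^*_H(u)$. Replacing that ideal sum by its expectation gives the deterministic smoothed target $c_H(u)$. The equivalent kernel and the variance constant are
$$K_p=e_1^\top J^{-1}PK,\qquad J=\int KPP^\top,\qquad \sigma_p^2=\int K_p^2 ,$$
where $e_1$ is the first unit vector. For the Gaussian kernel, $K_0=K_1=K$ and $K_2=(1+d/2-|z|^2/2)K$. Hence
$$\sigma_0^2=\sigma_1^2=(4\pi)^{-d/2},\qquad \sigma_2^2=\frac{(d+2)(d+8)}{16}(4\pi)^{-d/2}.$$

## 3 Asymptotic properties

The dimension, the kernel and the degree are fixed. The point $u$, the matrix $H$ and the copula may depend on $n$. Define
$$\ell=1+|s|_\infty,\qquad \eta=h\ell,\qquad N=n\det(A)f(s).\tag{3.1}$$
The natural length scale at $s$ is $1/\ell$, and $\eta$ is the size of the window on that scale. The number $N$ is proportional to the expected number of observations in the window.

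For $L\ge1$, call $u$ **$L$-regular** if, on the cube $\{y:|y-s|_\infty\le1/(L\ell)\}$, the law of $S_1$ has a positive density $f$ satisfying
$$|\log f(y)-\log f(y')|\le L\ell\,|y-y'| .$$

**Assumption 3.1.** The observations are i.i.d. with continuous margins.

**Assumption 3.2.** The point $u$ is $L$-regular, for some $L$ not depending on $n$.

**Assumption 3.3.** One of the following holds.

(a) $K$ is the standard Gaussian density, $p\le2$, and $\eta\sqrt{\log n}\to0$.

(b) $K$ is a $C^\infty$, spherically symmetric, compactly supported density, $p$ is arbitrary, and $\eta\to0$.

Nothing is assumed about the copula away from $u$. A fixed point is regular as soon as $c$ is positive and Lipschitz near it. In particular, the global conditions that GCP take from Segers (2012) are not needed.

All points are regular, with a common $L$, if $|\nabla\log f(y)|/(1+|y|)$ is bounded. This is immediate for nonsingular Gaussian copulas. By Mills' ratio, it also holds whenever the functions $v_j(1-v_j)\,\partial_j\log c(v)$ are bounded. Differentiating the explicit densities gives this bound for Student copulas, Clayton copulas with positive parameter, and the bivariate Gumbel and Frank copulas.

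### 3.1 Kernel sums in the transformed domain

For a function $g$ on $\mathbb R^d$, write
$$\mu(g)=n\,\mathbb E\,g\big(A^{-1}(S_1-s)\big),\qquad W(u,g)=N^{-1/2}\Big\{\sum_{i=1}^ng\big(A^{-1}(\hat S_i-s)\big)-\mu(g)\Big\}.$$
Call $g\in C^1$ *admissible at $u$* if $|g(z)|+|\nabla g(z)|\le e^{-|z|}$ and $g(z)=0$ for $|z|\ge1/(4L\eta)$. For $F\in C^3(\mathbb R^m)$, put
$$\|F\|_\tau=\max_{1\le i\le3}\ \sup_x\sum_{k_1,\dots,k_i}\ \sup_{|y|_\infty\le\tau}|\partial_{k_1}\cdots\partial_{k_i}F(x+y)| .$$
The theory rests on the following finite-sample bound. A subscript $k$ marks quantities attached to the point $u_k$.

**Proposition 3.1.** *Under Assumption 3.1 there are constants $b=b(d)$ and $M=M(d,L)$ with the following property. Let $u_1,\dots,u_m$ be $L$-regular, let $g_k$ be admissible at $u_k$, and let $W=(W(u_k,g_k))_{k\le m}$. Let $Z$ be centred Gaussian with covariances*
$$\Sigma_{kl}=\int g_k(y-A^{-1}s_k)\,g_l(y-A^{-1}s_l)\,dy .$$
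*Put $q=4+\log m$ and $\epsilon=\max_k(N_k^{-1/2}+\eta_k^{1/2})$. If $Mq^b\epsilon\le1$, then $\mathbb E|W_k|\le M$ for all $k$, and for every $F$ with $\|F\|_{2\epsilon}<\infty$,*
$$|\mathbb EF(W)-\mathbb EF(Z)|\le Mq^b\epsilon\,\|F\|_{2\epsilon}.$$

*Proof.* See Appendix.

The bound involves the shape of $H$ and the distance to the boundary only through $N$ and $\eta$.

### 3.2 Asymptotic normality of the estimators

Let $p^*=2\lfloor p/2\rfloor+2$. The next assumption is used only for the bias.

**Assumption 3.4.** On the cube in the definition of regularity, $\log f$ is $C^{p^*}$ and $|\partial^\alpha\log f|\le L'\ell^{|\alpha|}$ for $1\le|\alpha|\le p^*$, with $L'$ not depending on $n$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold.*

*(i) The convergence*
$$\sqrt N\Big(\frac{\tilde c_H(u)}{c_H(u)}-1\Big)\xrightarrow{\mathcal L}\mathcal N(0,\sigma_p^2)\tag{3.2}$$
*holds if and only if $N\to\infty$ (a ratio with zero denominator is read as $0$). In that case $c_H(u)/c(u)=1+O(\eta)$.*

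*(ii) If $N\to\infty$ and Assumption 3.4 holds, then $c_H(u)/c(u)=1+O(\eta^{p^*})$. If, moreover, $K$ is Gaussian and $C$ and $u$ are fixed, then $c_H(u)/c(u)=1+\beta_p+o(h^{p^*})$. Here, with $\varphi=\log f$, $\mathcal D_H=\operatorname{tr}(H\nabla^2)$ and derivatives taken at $s$,*
$$\beta_0=\tfrac12\big(\mathcal D_H\varphi+\nabla\varphi^\top H\nabla\varphi\big),\qquad\beta_1=\tfrac12\mathcal D_H\varphi,\qquad\beta_2=-\tfrac18\mathcal D_H^2\varphi-\tfrac12\nabla\varphi^\top H\nabla\mathcal D_H\varphi .$$

*Proof.* See Appendix.

Consider first the setting of GCP: $d=2$, $H=h^2I$, a Gaussian kernel and a fixed point. The bias and variance constants are then theirs. The ranges $a<1/4$ and $a<1/6$ both become $a<1/2$, and this cannot be enlarged. The centring $c_H(u)$ may be replaced by $c(u)(1+\beta_p)$ when $nh^{2+2p^*}=O(1)$. For larger bandwidths the remainder in the bias need not be negligible, and $c_H(u)$ should be kept.

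With a compactly supported kernel, the conditions at a fixed point are $H\to0$ and $n\det(H)^{1/2}\to\infty$. These are the classical conditions for density estimation from an ordinary sample.

Next suppose that all points are $L$-regular and that $h\log n\to0$. By Lemma A.1, $N\ge1$ forces $\ell=O(\sqrt{\log n})$, so the condition on $\eta$ is automatic. Hence, **along every sequence of points in the open cube, (3.2) holds if and only if $N\to\infty$**. For example, the bivariate Clayton density at $(t,t)$ is of order $1/t$ as $t\to0$. There (3.2) holds exactly when
$$n\det(H)^{1/2}\,t\log(1/t)\to\infty .$$

Lemma A.1 also gives $N\eta^{2p^*}=O(n\det(A)h^{2p^*})$ uniformly in $u$. Under Assumption 3.4, the usual undersmoothing condition $n\det(A)h^{2p^*}\to0$ therefore allows $c_H$ to be replaced by $c$, even near a corner.

### 3.3 Comparison with the ideal estimators

The limit in (3.2) is also that of the ideal estimator. This does not imply that the two estimators are close.

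**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold with $C$ and $u$ fixed, and let $N\to\infty$.*

*(i) $\sqrt N\{\tilde c_H(u)-\tilde c^*_H(u)\}\to0$ in probability if and only if $n\underline h^2\to\infty$.*

*(ii) If $n\underline h^2\to0$, then the left side of (3.2) and its ideal version converge jointly to two independent $\mathcal N(0,\sigma_p^2)$ variables.*

*Proof.* See Appendix.

Ranking moves each observation by an amount of order $n^{-1/2}$. A window thinner than this contains essentially different observations before and after ranking. An example in dimension two is $h=n^{-1/6}$, $\underline h=n^{-2/3}$, for which $N$ is of order $n^{1/6}$.

### 3.4 Data-driven and $k$-NN bandwidths

For a random positive definite matrix $\hat H$, let $c_{\hat H}$ be the map $H\mapsto c_H$ evaluated at $\hat H$. Let $\omega_d$ be the volume of the unit ball.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold.*

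*(i) Suppose that $H$ satisfies Assumption 3.3, $N\to\infty$, and $A^{-1}\hat HA^{-1}\to I$ in probability. Then (3.2) holds for $\tilde c_{\hat H}(u)/c_{\hat H}(u)$.*

*(ii) Let $\Gamma=\Gamma_n$ be deterministic and positive definite, with determinant one. Let $\hat\rho_k$ be the $k$th smallest of the distances $|\Gamma^{-1/2}(\hat S_i-s)|$, and put $\hat H=\hat\rho_k^2\Gamma$. If $k\to\infty$ and $H=\{k/(n\omega_df(s))\}^{2/d}\Gamma$ satisfies Assumption 3.3, then*
$$\sqrt k\Big(\frac{\tilde c_{\hat H}(u)}{c_{\hat H}(u)}-1\Big)\xrightarrow{\mathcal L}\mathcal N(0,\omega_d\sigma_p^2).$$

*In both cases $c_{\hat H}(u)/c(u)=1+O_P(\eta^{p^*})$ under Assumption 3.4.*

*Proof.* See Appendix.

For $d=2$ and the Gaussian kernel, the variance in (ii) is $1/4$ for $p\le1$ and $5/8$ for $p=2$. GCP obtained these constants at a fixed point, following Mack and Rosenblatt (1979). The theorem shows that they persist at points tending to the boundary, however slowly $k$ grows.

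## 4 Simultaneous confidence bands

Let $\mathcal Z(x)=\int K_p(y-x)\,d\mathbb B(y)$, where $\mathbb B$ is Gaussian white noise on $\mathbb R^d$. The law of this stationary field depends only on $K$ and $p$.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $K$ and $p$ be as in Assumption 3.3. There is $\kappa=\kappa(d)$ with the following property. Let $\mathcal U=\mathcal U_n$ be nonempty compact sets of $L$-regular points, with*
$$h\le(\log n)^{-\kappa},\qquad \inf_{u\in\mathcal U}N(u)\ge(\log n)^\kappa .$$
*Put*
$$\mathcal M_n=\sup_{u\in\mathcal U}\ 2\Big\{n\det(A)\prod_j\phi(s_j)\Big\}^{1/2}\Big|\sqrt{\tilde c_H(u)}-\sqrt{c_H(u)}\Big| .$$
*Then*
$$\sup_t\Big|\mathbb P(\mathcal M_n\le t)-\mathbb P\Big(\sup_{u\in\mathcal U}|\mathcal Z(A^{-1}s)|\le t\Big)\Big|\to0 .$$
*The same holds with $c$ in place of $c_H$ if Assumption 3.4 holds uniformly on $\mathcal U$ and $n\det(A)h^{2p^*}\log n\to0$.*

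*Proof.* See Appendix.

Let $t_\alpha$ be the $(1-\alpha)$-quantile of the Gaussian supremum. For a given region $\mathcal U$ it can be simulated without reference to the data. Under the last conditions of the theorem, the intervals
$$\sqrt{\tilde c_H(u)}\ \pm\ \frac{t_\alpha}{2\{n\det(A)\prod_j\phi(s_j)\}^{1/2}}$$
cover $\sqrt{c(u)}$ for all $u\in\mathcal U$ with probability tending to $1-\alpha$. By Theorem 3.1, the permitted region is as large as that of the pointwise normal limit, up to a power of $\log n$ in $N$. For ordinary samples, bands of this kind originate with Bickel and Rosenblatt (1973).

## 5 Concluding remarks

For local windows, ranks impose no condition on the central limit theorem beyond the divergence of the effective sample size. This remains true for windows so thin that the ideal estimator is no longer an approximation.

Some questions are not settled here. Nothing is claimed when $\eta$ does not tend to zero, and the exponents $b$ and $\kappa$ have not been optimised. Theorem 3.3 covers any ratio-consistent bandwidth selector, but it is not shown that the cross-validation rule of GCP is one. Finally, the proof uses independence of the observations, so the time-series problem raised by GCP is not addressed.

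## A Appendix

The notation $a\lesssim a'$ means $a\le Ma'$ for a constant $M=M(d,L)$, and $\asymp$ denotes two-sided bounds. In the proofs of the theorems, constants may also depend on $K$, $p$ and $L'$.

For a random variable $X$, write $X\preceq a$ if $\|X\|_q\lesssim q^ba$ for all $q\ge2$, where $\|\cdot\|_q$ is the $L^q$ norm and $b=b(d)$. The values of $M$ and $b$ may increase from line to line. By the inequalities of Minkowski and Hölder, such bounds can be summed, and a bounded number of them multiplied, *whatever the dependence between the variables*.

Four lemmas are needed. The first three concern one $L$-regular point $u$. Put
$$\phi_*=\phi(|s|_\infty),\qquad\lambda_j=\frac{\phi(s_j)}{\ell},\qquad\nu=\frac{n\phi_*}{\ell}=n\min_j\lambda_j,\qquad\delta=\frac1{n\underline h\phi_*}.$$
For $0\le\alpha\le1$, let $I(\alpha)=\prod_jI_j(\alpha)$ be the image under $\Phi$ of the cube $\{|y-s|_\infty\le\alpha/(L\ell)\}$.

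**Lemma A.1.** *One has*
$$f(s)\lesssim\phi_*\ell^{d-1},\qquad N\delta\lesssim\eta^{d-1},\qquad1/\nu\le\eta\delta.\tag{A.1}$$
*For $v,v'\in I(1)$,*
$$c(v)\asymp c(u),\quad|c(v)-c(v')|\lesssim c(u)\sum_j\frac{|v_j-v_j'|}{\lambda_j},\quad v_j(1-v_j)\lesssim\min\Big\{\phi(s_j),\frac{n\lambda_j^2}{\nu}\Big\}.\tag{A.2}$$

*Proof.* On $\Phi^{-1}(I(1))$ one has $f(y)\asymp f(s)$ and $\phi(y_j)\asymp\phi(s_j)$. This cube has probability $\asymp f(s)\ell^{-d}$. By the marginal constraints its probability is also $\lesssim\phi_*/\ell$, which gives the first bound. The other two follow from $\det A\le\underline h\,h^{d-1}$ and $\underline h\le h$.

By (2.1), $\log c\circ\Phi$ has Lipschitz constant $\lesssim\ell$ on the cube. This gives the first two claims in (A.2). Mills' ratio gives $v_j(1-v_j)\lesssim\phi(s_j)/(1+|s_j|)$. The last claim follows because $\ell\phi_*\lesssim(1+|s_j|)\phi(s_j)$. ∎

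In Lemmas A.2 and A.3, assume $N\ge1$ and $\eta\le\eta_0$, for a small constant $\eta_0(d,L)$. Then (A.1) gives
$$N\delta\lesssim\eta,\qquad1/\nu\le\delta\le1,\qquad N\lesssim\nu,\qquad 1/n\le1/(n\underline h)\le\delta.\tag{A.3}$$
Write $z(v)=A^{-1}(\Phi^{-1}(v)-s)$. As $\alpha$ varies, the endpoints of $I_j(\alpha)$ move at speed $\asymp\lambda_j\ge\nu/n$, and $\nu$ is large. Hence, for $\alpha\le3/4$,
$$v\in I(\alpha),\ |v'-v|_\infty\le2/n\quad\Longrightarrow\quad v'\in I(\alpha+\tfrac14),\ \ |z(v')-z(v)|\lesssim\delta.\tag{A.4}$$

Define the envelope $w(v)=e^{-|z(v)|}\mathbf 1\{v\in I(1/2)\}$. If $g$ is admissible, then $G=g\circ z$ vanishes outside $I(1/4)$ and $|G|\le w$.

For $r\in\{1,\dots,n\}^d$ let $v_r=r/(n+1)$, and let $\mathcal R=\prod_j\mathcal R_j=\{r:v_r\in I(1/2)\}$. The point $v_r$ lies in the grid cell $\prod_j((r_j-1)/n,r_j/n]$. So (A.2) and (A.4) give
$$n^{1-d}c(u)\sum_rw(v_r)\lesssim n\int_{I(1)}e^{-|z(v)|}c(v)\,dv\lesssim N.\tag{A.5}$$

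Let $\mathcal F=\sigma(U_2,\dots,U_n)$ and $\Lambda(G)=n\,\mathbb E\{G(\hat U_1)\mid\mathcal F\}$.

**Lemma A.2.** *One has $\Lambda(w)\preceq N$. If $g$ is admissible and $G=g\circ z$, then $\Lambda(G)-\mu(g)\preceq\sqrt{N\eta}$.*

*Proof.* Let $U_{j,(t)}$, $1\le t<n$, be the order statistics of $U_{2j},\dots,U_{nj}$, and put $U_{j,(0)}=0$, $U_{j,(n)}=1$. Let $D_{jt}=U_{j,(t)}-U_{j,(t-1)}$ and $Q_r=\prod_j(U_{j,(r_j-1)},U_{j,(r_j)}]$. Almost surely, $R_1=r$ exactly when $U_1\in Q_r$. Therefore
$$\Lambda(G)=n\sum_rG(v_r)\,C(Q_r).$$

For each $j$, the vector $(D_{jt})_{t\le n}$ is uniform on the simplex. The variables $nD_{jt}$ have mean $1$ and covariance matrix $(nI-\mathbf{11}^\top)/(n+1)\le I$. An affine function $X$ of a log-concave random vector satisfies $\|X\|_q\le M_0q\|X\|_2$ for $q\ge2$, with $M_0$ universal (Borell's lemma; Brazitikos et al., 2014, Theorem 2.4.6). Consequently, for deterministic $a_t$,
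$$nD_{jt}\preceq1,\qquad\sum_ta_t(nD_{jt}-1)\preceq\Big(\sum_ta_t^2\Big)^{1/2}.\tag{A.6}$$
Also, $U_{j,(t)}$ has mean $t/n$ and variance $(t/n)(1-t/n)/(n+1)$. The same inequality and (A.2) give
$$\zeta_{jt}:=|U_{j,(t)}-t/n|/\lambda_j\preceq\nu^{-1/2}\qquad\text{if }t/n\in I_j(3/4).\tag{A.7}$$
The sum $\Lambda(G)$ is now compared with
$$\Lambda_1=n^{1-d}\sum_{r\in\mathcal R}G(v_r)c(v_r)\prod_jnD_{jr_j},\qquad\Lambda_2=n^{1-d}\sum_{r\in\mathcal R}G(v_r)c(v_r).$$

*Step 1: positions of the cells.* This step uses only $|G|\le w$. By (A.5) and (A.6), $\Lambda_1\preceq N$. Let $\mathcal E$ be the event that $Q_r\subset I(1)$ for all $r\in\mathcal R$. By (A.2), (A.5) and (A.7),
$$|\Lambda(G)-\Lambda_1|\mathbf 1_{\mathcal E}\lesssim n^{1-d}c(u)\sum_rw(v_r)\Big(\prod_jnD_{jr_j}\Big)\sum_j\big(\zeta_{j,r_j-1}+\zeta_{jr_j}+\nu^{-1}\big)\preceq N\nu^{-1/2}.$$
If $\mathcal E$ fails, then $\zeta_{jt}\gtrsim1$ for some $j$ and some $t\in\{\min\mathcal R_j-1,\max\mathcal R_j\}$. Bounding the indicator by a multiple of the sum of the cubes of these $2d$ variables gives $\mathbf 1_{\mathcal E^c}\preceq\nu^{-3/2}$.

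Choose $j$ with $|s_j|=|s|_\infty$, so that $\#\mathcal R_j\lesssim\nu$. Since $C$ has uniform margins,
$$|\Lambda(G)|\le\sum_{t\in\mathcal R_j}nD_{jt}\preceq\nu .$$
Thus $|\Lambda(G)-\Lambda_1|\mathbf 1_{\mathcal E^c}\preceq\nu^{-1/2}$. Altogether $\Lambda(G)-\Lambda_1\preceq N\sqrt\delta$. Taking $G=w$ proves the first assertion.

*Step 2: sizes of the cells.* Use the identity
$$\prod_jnD_{jr_j}-1=\sum_j(nD_{jr_j}-1)\prod_{i>j}nD_{ir_i}.$$
For the $j$th term, split $\mathcal R$ into lines $\mathsf l$ parallel to the $j$th axis. The last product is constant on each line. By (A.6), a line contributes to $\Lambda_1-\Lambda_2$ an amount
$$\preceq n^{1-d}c(u)\Big(\sum_{r\in\mathsf l}w(v_r)^2\Big)^{1/2}.$$
Each line has $\gtrsim\nu\ge1/\delta$ points, and $\log w$ changes by $O(\delta)$ between neighbours. So $w$ is comparable to its maximum on the line at $\gtrsim1/\delta$ of its points. Hence $\max_{\mathsf l}w\lesssim\delta\sum_{\mathsf l}w$, and the square root above is $\lesssim\sqrt\delta\sum_{\mathsf l}w$. Summing over lines and using (A.5) gives $\Lambda_1-\Lambda_2\preceq N\sqrt\delta$.

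*Step 3: the Riemann sum.* By (A.2) and (A.4), the oscillation of $Gc$ on the grid cell containing $v_r$ is $\lesssim\delta\,w(v_r)c(u)$. Since $\mu(g)=n\int Gc$, this gives $|\Lambda_2-\mu(g)|\lesssim N\delta$.

The three steps give the result, because $N\sqrt\delta\lesssim\sqrt{N\eta}$. ∎

The next lemma measures the effect of $U_1$ on the other ranks. For $i\ge2$, let $R'_{ij}$ be the rank of $U_{ij}$ among $U_{2j},\dots,U_{nj}$. With $t_0=\lceil n/2\rceil$, define $R^\circ_{ij}$ by the second of the formulas
$$R_{ij}=R'_{ij}+\mathbf 1\{R'_{ij}\ge R_{1j}\},\qquad R^\circ_{ij}=R'_{ij}+\mathbf 1\{R'_{ij}\ge t_0\}.$$
These are the ranks obtained by inserting the first observation at the middle of each coordinate. They are $\mathcal F$-measurable. For $G=g\circ z$ with $g$ admissible, put
$$U_i^\circ=\frac{R_i^\circ}{n+1},\qquad T^\circ=\sum_{i\ge2}w(U_i^\circ),\qquad\Delta=\sum_{i\ge2}\{G(\hat U_i)-G(U_i^\circ)\}.$$

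**Lemma A.3.**

*(a) $\|T^\circ\|_q\lesssim q^bN$ for $2\le q\le1/\eta$.*

*(b) $|\Delta|\lesssim T^\circ\min\{\delta,\ 1/(n\underline h\,\phi(|\hat S_1|_\infty))\}$.*

*(c) $\mathbb E(|\Delta|\mid\mathcal F)\lesssim\Theta T^\circ/(n\underline h)$, for an $\mathcal F$-measurable $\Theta\preceq1$.*

*Proof.* (a) Let $T=\sum_{i\ge1}w(\hat U_i)$. If $\hat U_i$ and $U^\circ_i$ both lie in $I(1/2)$, their $w$-values differ by a factor at most $e^{M\delta}$. If exactly one does, then for some $j$ the rank $R'_{ij}$ equals $\min\mathcal R_j-1$ or $\max\mathcal R_j$. Ranks are distinct, so this happens for at most $2d$ indices $i$. Thus
$$T\le e^{M\delta}T^\circ+M,\qquad T^\circ\le e^{M\delta}T+M .$$
Exchangeability, conditioning on $\mathcal F$ and Hölder's inequality give
$$\|T\|_q^q=n\,\mathbb E\{w(\hat U_1)T^{q-1}\}\le\mathbb E\{\Lambda(w)(e^{M\delta}T^\circ+M)^{q-1}\}\le\|\Lambda(w)\|_q\big(e^{2M\delta}\|T\|_q+M'\big)^{q-1}.$$
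Here $q\delta\lesssim1$. So either $\|T\|_q\le q$, or division by $\|T\|_q^{q-1}$ gives $\|T\|_q\lesssim\|\Lambda(w)\|_q$. Lemma A.2 now yields (a).

(b) Put $S_i^\circ=\Phi^{-1}(U_i^\circ)$. A term of $\Delta$ vanishes unless both of its points lie in $I(1/2)$. By (A.4) and the mean value theorem,
$$|\Delta|\lesssim\underline h^{-1}\sum_{i\ge2}w(U_i^\circ)\sum_j|\hat S_{ij}-S_{ij}^\circ|.\tag{A.8}$$
Whenever $w(U_i^\circ)>0$,
$$|\hat S_{ij}-S^\circ_{ij}|\lesssim\frac{\mathbf 1\{R_{ij}\ne R_{ij}^\circ\}}{n\phi(s_j)}.\tag{A.9}$$
This gives $|\Delta|\lesssim\delta T^\circ$.

If $R_{ij}\ne R_{ij}^\circ$, both ranks lie between $R_{1j}$ and $t_0$. On any interval, the derivative of $\Phi^{-1}$ is largest at an endpoint. Hence also $|\hat S_{ij}-S_{ij}^\circ|\lesssim1/(n\phi(\hat S_{1j}))$, and (A.8) gives the other bound.

(c) Let $t=R'_{ij}$. Given $\mathcal F$, the event $R_{ij}\ne R_{ij}^\circ$ has probability $U_{j,(t)}$ if $t<t_0$, and $1-U_{j,(t)}$ otherwise. If $w(U_i^\circ)>0$, then $t/n\in I_j(3/4)$. Let $t_j$ be the largest value of $\min(t,n-t)$ over such $t$. By (A.2), $t_j\lesssim n\phi(s_j)$. Set
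$$\Theta=\sum_j\frac{U_{j,(t_j)}+1-U_{j,(n-t_j)}}{\phi(s_j)} .$$
Each numerator is a sum of $2t_j$ spacings, so $\Theta\preceq1$ by (A.6). The claim follows from (A.8) and (A.9). ∎

Now take the setting of Proposition 3.1. With $G_k(v)=g_k(A^{-1}(\Phi^{-1}(v)-s_k))$, put
$$\xi_k=N_k^{-1/2}G_k(\hat U_1),\qquad V=n\,\mathbb E(\xi\xi^\top\mid\mathcal F).$$
When all the points $u_k$ coincide, some coordinates are also allowed to be *ideal*. This means that $U_i$ replaces $\hat U_i$ in both $W_k$ and $\xi_k$.

**Lemma A.4.** *If $Mq^b\epsilon\le1$ with $M$ and $b$ large enough, then for every $\psi$ with $\|\psi\|_{2\epsilon}<\infty$,*
$$\big|\mathbb E\{W^\top\nabla\psi(W)\}-\mathbb E\operatorname{tr}\{V\nabla^2\psi(W)\}\big|\lesssim q^b\epsilon\,\|\psi\|_{2\epsilon}.$$

*Proof.* The hypothesis ensures $N_k\ge1$, $\eta_k\le\eta_0$ and $q\eta_k\le1$. Normalise so that $\|\psi\|_{2\epsilon}\le1$. Put $\bar\mu_k=\mu_k(g_k)/\sqrt{N_k}$, so that $|\bar\mu_k|\lesssim\sqrt{N_k}$. Put $\bar\Delta_k=\Delta_k/\sqrt{N_k}$, with $\bar\Delta_k=0$ for an ideal coordinate. Then
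$$W=W^\circ+\xi+\bar\Delta,$$
where $W^\circ$ is $\mathcal F$-measurable. Define the $\mathcal F$-measurable variable
$$Y=1+\max_k\Big\{\frac{\Lambda(w_k)+T_k^\circ}{N_k}+\Theta_k+\frac{|\Lambda(G_k)-\mu_k(g_k)|}{\sqrt{N_k\eta_k}}\Big\}.$$
Since $m^{1/q}\le e$, Lemmas A.2 and A.3 give $\|Y\|_q\lesssim q^{b_0}$ for some $b_0=b_0(d)$.

Write $\mathbb E'$ for expectation given $\mathcal F$. Using $|\xi|_\infty\le\epsilon$, $G_k^2\le w_k$ and the Cauchy–Schwarz inequality,
$$|n\mathbb E'\xi_k-\bar\mu_k|\le\epsilon Y,\qquad n\mathbb E'|\xi_k\xi_l|\lesssim Y,\qquad n\mathbb E'|\xi_k\xi_l\xi_{l'}|\lesssim\epsilon Y.\tag{A.10}$$
For an ideal coordinate the first quantity is zero, and the other bounds use (A.5).

On $\{\xi_k\ne0\}$, Lemma A.3(b) gives
$$|\Delta_l|\lesssim T_l^\circ\min(\delta_k,\delta_l)\le T_l^\circ\sqrt{\delta_k\delta_l}.$$
If $k$ is ideal, this holds because $\delta_k=\delta_l$. Together with Lemma A.3(c) and (A.3), it yields
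$$n\mathbb E'|\xi_k\bar\Delta_l|+|\bar\mu_k|\,\mathbb E'\big(|\xi_l|+|\bar\Delta_l|\big)\lesssim Y^2\sqrt{N_k\delta_kN_l\delta_l}\lesssim\epsilon^2Y^2.\tag{A.11}$$

Lemma A.3(b) also gives $|\bar\Delta|_\infty\lesssim\epsilon^3Y$. Hence
$$|\xi|_\infty+|\bar\Delta|_\infty\le\epsilon(1+\epsilon Y).\tag{A.12}$$
Take the supremum of the absolute value of each partial derivative of $\psi$ over the cube with centre $W^\circ$ and radius $\epsilon(1+\epsilon Y)$. These suprema are $\mathcal F$-measurable. For each order from one to three, their sum is at most
$$\Xi=1+m^3\mathbf 1\{\epsilon Y>1\}.$$
By Markov's inequality, $\mathbb P(\epsilon Y>1)\le(\epsilon\|Y\|_q)^q\le e^{-6q}\le m^{-6}$. So $\|\Xi\|_2\le2$.

By exchangeability, $\mathbb E\{W^\top\nabla\psi(W)\}=\mathbb E\{(n\xi-\bar\mu)^\top\nabla\psi(W)\}$. This is the sum of
$$\begin{aligned}
E_1&=\mathbb E\big[(n\mathbb E'\xi-\bar\mu)^\top\nabla\psi(W^\circ)\big],\\
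E_2&=n\,\mathbb E\big[\xi^\top\{\nabla\psi(W^\circ+\xi)-\nabla\psi(W^\circ)\}\big],\\
E_3&=n\,\mathbb E\big[\xi^\top\{\nabla\psi(W)-\nabla\psi(W^\circ+\xi)\}\big],\\
E_4&=-\mathbb E\big[\bar\mu^\top\{\nabla\psi(W)-\nabla\psi(W^\circ)\}\big].
\end{aligned}$$
Apply Taylor's formula and condition on $\mathcal F$. By (A.10),
$$|E_1|+\big|E_2-\mathbb E\operatorname{tr}\{V\nabla^2\psi(W^\circ)\}\big|\lesssim\epsilon\,\mathbb E(\Xi Y).$$
By (A.11), $|E_3|+|E_4|\lesssim\epsilon^2\,\mathbb E(\Xi Y^2)$. By (A.10) and (A.12), replacing $W^\circ$ by $W$ in the trace costs $\lesssim\epsilon\,\mathbb E(\Xi Y^2)$. Finally, $\mathbb E(\Xi Y^2)\le2\|Y\|_4^2\lesssim q^{2b_0}$. ∎

### Proof of Proposition 3.1

Write $x_k=A^{-1}s_k$. If $G_kG_l\equiv0$, then $V_{kl}=\Sigma_{kl}=0$. Otherwise the two regularity cubes overlap, so $N_k\asymp N_l$. The function $z\mapsto g_k(z)g_l(z+x_k-x_l)$ is admissible at $u_k$. Lemma A.2 therefore gives
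$$V_{kl}-\int g_k(y-x_k)g_l(y-x_l)\frac{f(Ay)}{\sqrt{f(s_k)f(s_l)}}\,dy\preceq\epsilon .$$
On the support of the integrand, the ratio is $1+O(\eta_k|y-x_k|+\eta_l|y-x_l|)$. Hence $V_{kl}-\Sigma_{kl}\preceq\epsilon$. As $m^{2/q}\le e^2$,
$$\mathbb E\max_{k,l}|V_{kl}-\Sigma_{kl}|\lesssim q^b\epsilon.\tag{A.13}$$

Define
$$\psi(x)=\int_0^\infty\Big\{\mathbb EF\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big)-\mathbb EF(Z)\Big\}dt .$$
This function solves the Ornstein–Uhlenbeck equation
$$x^\top\nabla\psi(x)-\operatorname{tr}\{\Sigma\nabla^2\psi(x)\}=F(x)-\mathbb EF(Z),\tag{A.14}$$
whether or not $\Sigma$ is singular. Differentiation under the integral gives $\|\psi\|_\tau\le\|F\|_\tau$. Evaluating (A.14) at $W$ and using Lemma A.4 and (A.13) proves the main bound.

For the first moment, apply Lemma A.4 with $m=1$ and $\psi(x)=\sqrt{1+x^2}$. Since $|x|\le1+x\psi'(x)$ and $\psi''\le1$, it gives $\mathbb E|W_k|\lesssim1+\mathbb EV_{kk}\lesssim1$. ∎

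### Proof of Theorem 3.1

The left side of (3.2) is at least $-\sqrt N$. It cannot have a nondegenerate normal limit if $N$ is bounded along a subsequence. From now on, let $N\to\infty$. By (A.3), $\eta\ge\underline h\gtrsim1/n$.

*Truncation.* Call a family of functions *tame* if, for some $M_1$, each member satisfies $|g|+|\nabla g|\le M_1e^{-|z|^2/M_1}$. Under Assumption 3.3(b), require also that each vanishes for $|z|\ge M_1$.

Fix a smooth cutoff $\chi$, equal to $1$ on $|z|\le1/2$ and to $0$ on $|z|\ge1$. Then $\bar g(z)=g(z)\chi(4L\eta z)$ is a bounded multiple of an admissible function. By Assumption 3.3, $g-\bar g$ is $O(n^{-a})$ for every $a$, in the supremum, $L^1$ and $L^2$ norms. So $W(u,g)-W(u,\bar g)=O(n^{-a})$ for every $a$.

Proposition 3.1 and regularity now give, uniformly on a tame family,
$$\mathbb E|W(u,g)|=O(1),\qquad\mu(g)/N=\int g+O(\eta).\tag{A.15}$$
For fixed $g$, the proposition also gives $W(u,g)\xrightarrow{\mathcal L}\mathcal N(0,\int g^2)$.

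*Part (i).* The objective (2.2) is strictly concave where it is finite, and it is finite and smooth near $\theta=0$. The map $x(\theta)=\int KPe^{\theta^\top P}$ has the positive definite Jacobian $J$ at $0$. By the inverse function theorem, $\Psi$ is smooth near $x_0=\int KP$, with $\Psi(x_0)=1$ and $\nabla\Psi(x_0)=J^{-1}e_1$. Also $\Psi(tx)=t\Psi(x)$ for $t>0$.

Put $\mathbf W=W(u,KP)$, taken componentwise, and $\bar x=\mu(KP)/N=x_0+O(\eta)$. Then
$$\tilde c_H(u)/c(u)=\Psi(\bar x+N^{-1/2}\mathbf W),\qquad c_H(u)/c(u)=\Psi(\bar x)=1+O(\eta).$$
Whenever $\eta+N^{-1/2}|\mathbf W|$ is small, Taylor's formula gives
$$\sqrt N\Big(\frac{\tilde c_H(u)}{c_H(u)}-1\Big)=W(u,K_p)+O\big(\eta|\mathbf W|+N^{-1/2}|\mathbf W|^2\big).\tag{A.16}$$
Since $\mathbf W=O_P(1)$, this proves (3.2).

*Part (ii).* Let $\gamma(z)=\log f(s+Az)-\log f(s)$, and let $\gamma_i$ be its homogeneous Taylor term of degree $i$. The coefficients of $\gamma_i$ are $O(\eta^i)$. Write $\varpi=\gamma_1+\dots+\gamma_p=\theta_\varpi^\top P$. Then $\Psi(x(\theta_\varpi))=1$.

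The integrals below may be restricted to $|z|\le1/(4L\eta)$ at a cost $O(n^{-a})$. On that ball $\gamma$ and $\varpi$ are bounded, and $|\gamma-\varpi|\lesssim(\eta|z|)^{p+1}$. Thus
$$\bar x-x(\theta_\varpi)=\int KPe^\varpi(e^{\gamma-\varpi}-1)=O(\eta^{p+1}).$$
With $J_\varpi=\int KPP^\top e^\varpi$, it follows that
$$\frac{c_H(u)}{c(u)}-1=e_1^\top J_\varpi^{-1}\int KPe^\varpi(\gamma-\varpi)+O(\eta^{2p+2}).\tag{A.17}$$
For odd $p$ this is $O(\eta^{p^*})$. For even $p$ it equals $\int K_p\gamma_{p+1}+O(\eta^{p+2})$, and the integral vanishes because $K_p$ is even.

Now let $K$ be Gaussian, with $C$ and $u$ fixed. For $p=0$, $\Psi$ is the identity, and $\int K(e^\gamma-1)=\int K(\gamma_2+\gamma_1^2/2)+o(h^2)$ gives $\beta_0$. For $p=1$, (A.17) equals $\int K\gamma_2+o(h^2)$, which gives $\beta_1$.

For $p=2$, the main term of (A.17) is, up to $o(h^4)$, the value at $0$ of the projection of $\gamma_3+\gamma_4$ on quadratics in $L^2(Ke^\varpi)$. Replacing the weight by the $\mathcal N(\nabla\gamma_1,I)$ density costs $O(h^5)$. For that weight and $i=3,4$, the residual of $\gamma_i$ is the Hermite polynomial
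$$\big(\gamma_i-\tfrac12\mathcal D_I\gamma_i+\tfrac18\mathcal D_I^2\gamma_i\big)(z-\nabla\gamma_1).$$
The value at $0$ of the projection is therefore $-\frac12(\mathcal D_I\gamma_3)(\nabla\gamma_1)-\frac18\mathcal D_I^2\gamma_4+O(h^6)$. The first two terms sum to $\beta_2$. ∎

### Proof of Theorem 3.2

Let $W_1=W(u,\bar K_p)$, and let $W_2$ be its ideal version. Expansion (A.16) holds for both estimators, so it suffices to study $(W_1,W_2)$. In Lemma A.4, $V_{11}$ and $V_{22}$ tend to $\sigma_p^2$ in $L^1$. For $V_{11}$ this follows from (A.13), while $V_{22}$ is deterministic and (A.15) applies.

Put $X=W_1-W_2$ and $V_0=V_{11}-2V_{12}+V_{22}$. As $0\le V_0\le2(V_{11}+V_{22})$, the sequence $V_0$ is uniformly integrable. Lemma A.4 with $\psi(x)=\frac12\log\{1+(x_1-x_2)^2\}$ gives
$$\mathbb E\frac{X^2}{1+X^2}=\mathbb E\Big\{V_0\frac{1-X^2}{(1+X^2)^2}\Big\}+o(1).$$
Hence $X\to0$ in probability if and only if $\mathbb EV_0\to0$, that is, if and only if $\mathbb EV_{12}\to\sigma_p^2$. Now
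$$\mathbb EV_{12}=\int\bar K_p(z)\,\mathbb E\Big\{\bar K_p\big(z+A^{-1}(\hat S_1-S_1)\big)\,\Big|\,S_1=s+Az\Big\}\frac{f(s+Az)}{f(s)}\,dz.\tag{A.18}$$

Fix $z$ and condition on $S_1=s+Az$. Then $R_1-\mathbf 1$ is a sum of $n-1$ i.i.d. indicator vectors. Their limiting covariance is nonsingular, because each of the $2^d$ orthants with vertex $u$ has positive probability. By the central limit theorem and the delta method, $\sqrt n(\hat S_1-S_1)$ converges in law to a nondegenerate Gaussian vector $\zeta$.

Pass to a subsequence along which $\sqrt n\,\underline h\to a\in[0,\infty]$ and $\underline hA^{-1}\to\Pi$. The matrix $\Pi$ has norm one, so $\Pi\zeta\ne0$ almost surely. Dominated convergence in (A.18) gives three cases.

- If $a=\infty$, then $\mathbb EV_{12}\to\sigma_p^2$.
- If $0<a<\infty$, the limit is $\mathbb E\int K_p(z)K_p(z+\Pi\zeta/a)\,dz$. It is strictly below $\sigma_p^2$, since a nonzero $L^2$ function differs from each of its nontrivial translates.
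- If $a=0$, the shift diverges in probability. The same integral with absolute values then shows $\mathbb E|V_{12}|\to0$.

This proves (i). In the last case $V\to\sigma_p^2I$ in $L^1$. Lemma A.4 and (A.14) with $\Sigma=\sigma_p^2I$ then give (ii). ∎

### Proof of Theorem 3.3

(i) Put $\hat B=(A\hat H^{-1}A)^{1/2}$, which tends to $I$ in probability, and $g_B(z)=\det(B)\,(KP)(Bz)$. The kernel and the space of polynomials of degree at most $p$ are invariant under orthogonal maps. Hence
$$\frac{\tilde c_{\hat H}(u)}{c(u)}=\Psi\Big(\frac{\mu(g_B)}N+\frac{W(u,g_B)}{\sqrt N}\Big),\qquad\frac{c_{\hat H}(u)}{c(u)}=\Psi\Big(\frac{\mu(g_B)}N\Big),\qquad\text{at }B=\hat B .$$
Let $\mathcal B$ be a small cube around $I$ in the space of symmetric matrices. The derivatives $\partial_B^\alpha g_B$, with $B\in\mathcal B$ and $|\alpha|\le d^2+1$, form a tame family. Sobolev's inequality on $\mathcal B$ and (A.15) give
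$$\mathbb E\sup_{\mathcal B}|\nabla_BW(u,g_B)|\lesssim\sum_{|\alpha|\le d^2+1}\int_{\mathcal B}\mathbb E|W(u,\partial^\alpha_Bg_B)|\,dB=O(1).$$
So $W(u,g_{\hat B})=\mathbf W+o_P(1)$. Also $\mu(g_B)/N=x_0+O(\eta)$ uniformly on $\mathcal B$. The expansion leading to (A.16) completes the proof of (i). The bias bound follows because the bound in Theorem 3.1(ii) is uniform over matrices between $H/2$ and $2H$.

(ii) Here $N=k/\omega_d$. Squeeze the indicator of a ball between smooth compactly supported functions and apply (A.15). For each $a>0$, this gives
$$k^{-1}\#\{i:|A^{-1}(\hat S_i-s)|\le a\}\to a^d\quad\text{in probability}.$$
The $k$th smallest of these distances therefore tends to $1$ in probability. Equivalently $A^{-1}\hat HA^{-1}\to I$, and (i) applies. ∎

### Proof of Theorem 4.1

By (A.1), $1\le N\lesssim n\phi_*\ell^{d-1}$ on $\mathcal U$, so $\ell\lesssim\sqrt{\log n}$. Thus
$$\epsilon_n:=\sup_{\mathcal U}(N^{-1/2}+\eta^{1/2})\lesssim(\log n)^{1/4-\kappa/2}.$$
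Choose $\kappa$ so that $\epsilon_n(\log n)^{b+6}\to0$, with $b$ from Proposition 3.1. Assumption 3.3 then holds uniformly on $\mathcal U$.

*Discretisation.* Since $\underline h\gtrsim1/n$, the set $A^{-1}\Phi^{-1}(\mathcal U)$ lies in a ball of radius $n^2$ for large $n$. Choose an $n^{-3}$-net $x_1,\dots,x_m$ inside this set, with $\log m\lesssim\log n$. Let $g$ be $K_p$ or a component of $KP$.

The quantity $\sqrt N\,W(u,g)$ is $O(n)$, and it is $O(n)$-Lipschitz in $x=A^{-1}s$. Between a point and its nearest net point, $N$ changes by a factor $1+O(n^{-3})$. So restricting $\sup_{\mathcal U}|W(u,g)|$ to the net costs $O(n^{-2})$.

For the Gaussian field, Sobolev's inequality shows that the supremum of $|\nabla\mathcal Z|$ over a unit cube has a finite moment of order $2d$. By stationarity, its supremum over the ball is $O_P(n)$. Restriction to the net thus costs $O_P(n^{-2})$. Truncating $g$ at each net point changes both maxima by $O_P(n^{-a})$ for every $a$. For the Gaussian maximum, this is seen by using the same white noise for the truncated and untruncated functions.

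*Comparison on the net.* Let $W$ and $Z$ be the resulting vectors in Proposition 3.1, and put $\beta=(\log n)^2$. Take a smooth nonincreasing $\chi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Following Chernozhukov et al. (2013), set
$$F_t(y)=\chi_0\Big(\log\sum_k2\cosh(\beta y_k)-\beta t\Big).$$
Let $\pi_k=\cosh(\beta y_k)/\sum_l\cosh(\beta y_l)$. A derivative of $F_t$ of order $i\le3$ is bounded by a multiple of $\beta^i$ times a sum of products of the $\pi_k$. There is one product for each partition of the differentiation indices into blocks of equal indices, and one factor for each block. The $\pi_k$ sum to one, and they change by bounded factors under shifts of size $2\epsilon_n\le1/\beta$. Hence $\|F_t\|_{2\epsilon_n}\lesssim\beta^3$, and Proposition 3.1 gives
$$\sup_t|\mathbb EF_t(W)-\mathbb EF_t(Z)|\to0 .$$
Since $\beta|y|_\infty\le\log\sum_k2\cosh(\beta y_k)\le\beta|y|_\infty+\log(2m)$, it follows that, uniformly in $t$,
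$$\mathbb P(|Z|_\infty\le t-a_n)-o(1)\le\mathbb P(|W|_\infty\le t)\le\mathbb P(|Z|_\infty\le t+a_n)+o(1),\tag{A.19}$$
where $a_n=(1+\log 2m)/\beta=O(1/\log n)$.

*Conclusion.* Applied to the components of $KP$, (A.19) gives $\sup_{\mathcal U}|\mathbf W|=O_P(\sqrt{\log n})$. The function $2\sqrt\Psi$ has the same gradient as $\Psi$ at $x_0$. So the right side of (A.16) is also an expansion of $2\sqrt N\{\sqrt{\tilde c_H/c}-\sqrt{c_H/c}\}$. Therefore
$$\mathcal M_n=\sup_{\mathcal U}|W(u,K_p)|+O_P(\epsilon_n\log n).$$

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1), applied to $(Z,-Z)$, states the following. If a centred Gaussian vector $Z\in\mathbb R^m$ has all variances at least $\sigma^2>0$, then for all $t$ and all $a>0$,
$$\mathbb P(t<|Z|_\infty\le t+a)\le M(\sigma)\,a\sqrt{\log(2m)} .$$
For $g=K_p$ the variances tend uniformly to $\sigma_p^2$. Every perturbation above, including $a_n$, is $o_P(1/\sqrt{\log n})$. Each therefore changes the distribution functions by $o(1)$ uniformly, which proves the first claim.

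Finally, replacing $c_H$ by $c$ changes $\mathcal M_n$ by $O(\sup_{\mathcal U}\sqrt N\eta^{p^*})$. By (A.1), this is $O(\{n\det(A)h^{2p^*}\}^{1/2})=o(1/\sqrt{\log n})$. ∎
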